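\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}

\begin{document}

\title{A variable mass classification of explicit open-loop methods\\ for linearly constrained convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies smooth convex minimization under linear equality constraints by explicit methods whose coefficients are fixed in advance. Explicit discretizations of inertial primal-dual dynamics are of this kind. We determine, up to logarithmic factors, which worst-case guarantees one such method can give simultaneously over all condition numbers of the constraints and all sizes of the solution and the multiplier. The optimal guarantees form a three-parameter family. They are attained by a primal-dual method with decreasing mass, and the parameters are its initial mass, its terminal mass, and the depth of a final feasibility restoration. More precisely, take any method with $N$ gradient evaluations and $N$ adjoint products that guarantees a fixed amount of progress on perfectly conditioned problems. Then one variable mass method with $\mathcal O(N\log N)$ such operations matches it on all these problem classes, in both the primal-dual gap and the feasibility violation, up to powers of $\log N$ and an additive inverse polynomial in $N$. The lower bounds need only quadratic problems in three variables. As an application, for solutions and multipliers in the unit ball, the least possible worst-case loss from not knowing the condition number is a factor $\sqrt N$, up to logarithms.
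\end{abstract}

\section{Introduction}

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, let $f:\mathcal X\to\mathbb R$ be convex with a Lipschitz continuous gradient, let $A:\mathcal X\to\mathcal Y$ be linear and bounded, and let $b\in\mathcal Y$. We consider the problem
\begin{equation}\label{problem}
\min_{x\in\mathcal X}\ f(x)\qquad\text{s.t.}\quad Ax=b,
\end{equation}
with Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$.

Many inertial dynamical systems have been designed for problem (\ref{problem}). Zeng et al. \cite{Zeng} and Bo\c t and Nguyen \cite{BN} obtain the rate $\mathcal O(1/t^2)$ for systems of second order in both variables. He et al. \cite{HHF} keep the inertia in the primal variable only. Castera et al. \cite{Castera} introduce a variable mass into Newton-like dynamics for unconstrained problems. Sun et al. \cite{Sun} bring these ideas together in the system
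\begin{equation}\label{sun}
\left\{\begin{aligned}
&m(t)\ddot x+\frac{\alpha}{t^q}\dot x+\gamma\frac{d}{dt}\nabla_x\mathcal L_t(x,\lambda)+t^s\nabla_x\mathcal L_t(x,\lambda)=0,\\
&\dot\lambda=(\alpha-1)(t^{q+s}-\gamma qt^{q-1})\nabla_\lambda\mathcal L_t(x+\theta(t)\dot x,\lambda),
\end{aligned}\right.
\end{equation}
where $\mathcal L_t$ is a Tikhonov regularization of $\mathcal L$ and the mass $m(t)$ is nonincreasing. They establish strong convergence to the minimal norm solution, with rates that improve as the mass decreases, and they leave the explicit discretization of (\ref{sun}) as an open direction.

A continuous-time rate can be changed by rescaling time, so the benefit of the mass has to be measured by counting operations. Discretizations such as those in \cite{BCN,LXHZ} are implicit. An explicit discretization uses only $\nabla f$, $A$, $A^*$ and linear combinations with prescribed coefficients. We call every procedure of this type an \emph{open-loop method}. The class contains all explicit schemes obtained from prescribed masses, viscous and Hessian-driven dampings, extrapolations, time scalings and Tikhonov terms, with the Hessian term discretized by gradient differences.

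The best rate is understood when the method is tuned to one class of problems. Without a lower bound on the positive singular values of $A$, the rate $\mathcal O(1/N)$ is attainable \cite{Xu} and optimal \cite{OX}. With such a bound as a parameter, Condat et al. \cite{CSR} obtain $\mathcal O(1/N^2)$ by a fully split algorithm. See \cite{Salim,CW} for optimal methods in the strongly convex case. In the unconstrained setting, Arjevani and Shamir \cite{AS} show that methods with prescribed coefficients lose acceleration when the strong convexity modulus is unknown.

A method with prescribed coefficients is, however, applied to problems whose conditioning, solution and multiplier are unknown. Its quality is therefore a function of these quantities. We ask which functions are possible, and whether some other design could do better than varying the mass. To our knowledge, this has not been determined. Our contributions are the following.
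\begin{enumerate}
\item[(i)] We construct a variable mass method with three parameters: a terminal mass $m$, an initial mass of order $K^2$, and a restoration depth $n$. Suppose that the condition number is at most $\kappa$, the solution has norm at most $R$, and the multiplier has norm at most $\Lambda$. Up to logarithmic factors and an additive inverse polynomial in $N$, the square root of the gap and the feasibility violation are at most
\begin{equation}\label{intro}
[\kappa]_n\,\rho\quad\text{and}\quad\one_{\kappa>n}\,\rho,\qquad\text{where}\quad
\rho=\frac1m\left(\frac{R\,[\kappa]_K^2}{N}+\Lambda\one_{\kappa>K}\right).
\end{equation}
Here $[\kappa]_K$ is $\kappa$ clipped to the interval $[\sqrt m,K]$, and likewise for $[\kappa]_n$ (Theorem \ref{upper}).
\item[(ii)] We prove the converse, which is the main result. Consider any open-loop method that guarantees a fixed amount of progress on perfectly conditioned problems. There is \emph{one} triple $(m,K,n)$ for which (\ref{intro}) bounds its worst-case errors from below, up to a factor $\mathcal O(\log N)$, for \emph{all} $(\kappa,R,\Lambda)$ (Theorem \ref{lower}). Thus the variable mass methods match every such method, and none of the three parameters is redundant (Theorem \ref{main} and Proposition \ref{redundant}).
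\item[(iii)] We derive consequences. For $R=\Lambda=1$, the least possible worst-case loss against methods tuned to $\kappa$ is $\sqrt N$, up to logarithms. It is attained by a mass that decreases from order $N$ to $\sqrt N$. Among the guarantees (\ref{intro}) with essentially constant mass, the least loss is of order $N^{2/3}$.
\end{enumerate}
All results are worst-case statements for a given budget, with the Lipschitz constant of $\nabla f$ and a bound on $\|A\|$ known. Methods that use line searches or other feedback are not covered.

The paper is organized as follows. Section 2 gives the definitions and two lemmas on polynomials. Section 3 analyzes the variable mass method, and Section 4 proves the lower bound. Section 5 states the classification and works out examples.

\section{Preliminaries}

Throughout, $N\ge4$ is an integer. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $C_\omega$ depends only on $\omega$. After rescaling, we assume that $\nabla f$ is $1$-Lipschitz and $\|A\|\le1$.

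A saddle point of $\mathcal L$ is a pair with $\nabla f(x^*)+A^*\lambda^*=0$ and $Ax^*=b$. For $\kappa\in[1,\infty]$ and $R,\Lambda\ge0$, let $\cP(\kappa,R,\Lambda)$ be the class of problems (\ref{problem}) that have a saddle point with $\|x^*\|\le R$ and $\|\lambda^*\|\le\Lambda$, and that satisfy
\[
\|A^*v\|\ge\|v\|/\kappa\qquad\text{for all }v\in\overline{\operatorname{ran}}\,A .
\]
For $\kappa=\infty$ the last condition is void. We may always take $\lambda^*\in\overline{\operatorname{ran}}\,A$. The primal-dual gap
\[
D(x)=\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle
\]
does not depend on the choice of the saddle point. It is convex, has a $1$-Lipschitz gradient and attains its minimum $0$ at $x^*$. Hence $\|\nabla D\|^2\le2D$, and
\begin{equation}\label{gap}
D(x)\le\tfrac12\|x-x^*\|^2,\qquad D(x')\le2D(x)+\|x'-x\|^2 .
\end{equation}
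The objective residual is controlled by the gap and the feasibility violation, since
\begin{equation}\label{objective}
|f(x)-f(x^*)-D(x)|\le\Lambda\|Ax-b\| .
\end{equation}

\begin{definition}
An \emph{open-loop method} $\cM$ is a finite list of instructions, independent of the problem. It starts from $0\in\mathcal X$ and $b\in\mathcal Y$. Each instruction applies $\nabla f$, $A$ or $A^*$ to a stored vector, or forms a linear combination of stored vectors with fixed real coefficients. One designated vector $\hat x\in\mathcal X$ is the output. The method has \emph{budget $N$} if it applies $\nabla f$ at most $N$ times and $A^*$ at most $N$ times. Its worst-case errors are
\[
\cG_{\cM}(\kappa,R,\Lambda)=\sup_{\cP(\kappa,R,\Lambda)}\sqrt{D(\hat x)},\qquad
\cF_{\cM}(\kappa,R,\Lambda)=\sup_{\cP(\kappa,R,\Lambda)}\|A\hat x-b\| .
\]
\end{definition}

Both errors are nondecreasing in each argument. They are positively homogeneous in $(R,\Lambda)$, because replacing $(f,b)$ by $(r^2f(\cdot/r),rb)$, with $r>0$, multiplies all stored vectors by $r$.

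\begin{definition}
A triple $(m,K,n)$ is \emph{admissible} if $1\le m\le N^2$ and $K,n\in[2\sqrt m,2N]$. For $u\in\{K,n\}$ put $[\kappa]_u=\min\{\max\{\kappa,\sqrt m\},u\}$. The \emph{profile} of the triple is the pair of functions of $(\kappa,R,\Lambda)$ given by
\begin{equation}\label{profile}
\cG^*=[\kappa]_n\,\rho,\qquad\cF^*=\one_{\kappa>n}\,\rho,\qquad
\rho=\frac1m\left(\frac{R\,[\kappa]_K^2}{N}+\Lambda\one_{\kappa>K}\right).
\end{equation}
\end{definition}

The first lemma is the usual polynomial representation of methods with prescribed coefficients; see \cite{AS}. Here it involves two noncommuting variables.

\begin{lemma}\label{rep}
Let $\cM$ have budget $N$. There is a real polynomial $q$ in two noncommuting variables, each occurring at most $N$ times in any monomial, with the following property. If $f(x)=\frac12\langle Hx,x\rangle-\langle d,x\rangle$ and $b=0$, then $\hat x=q(H,A^*A)d$.
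\end{lemma}
\begin{proof}
By induction over the instructions, each stored vector of $\mathcal X$ has the form $q(H,A^*A)d$, and each stored vector of $\mathcal Y$ has the form $Aq(H,A^*A)d$. A gradient evaluation adds at most one factor $H$, and a product with $A^*$ adds one factor $A^*A$.
\end{proof}

We use two classical inequalities of Bernstein \cite{BE}. If a complex polynomial $P$ of degree at most $k$ satisfies $|P|\le1$ on $[-1,1]$, then
\begin{equation}\label{bern}
|P'(0)|\le k\qquad\text{and}\qquad|P(\psi)|\le\big(|\psi|+|\psi^2-1|^{1/2}\big)^k\quad\text{for all }\psi\in\mathbb C .
\end{equation}

\begin{lemma}\label{growth}
Let $P$ be a complex polynomial of degree at most $3N$. Suppose that $|P(t)|\le B(1+N|t|)$ for all real $t$ with $1/N\le|t|\le1/2$. Then $|P(\zeta)|\le CB$ for all complex $\zeta$ with $|\zeta|\le2/N$.
\end{lemma}
\begin{proof}
Write $P(t)=P_0(t^2)+tP_1(t^2)$. For $w\in[N^{-2},1/4]$ we have $1+N\sqrt w\le2N\sqrt w$. Hence $|P_0(w)|\le2BN^2w$ and $|P_1(w)|\le2BN$. The polynomial
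\[
P_2(w)=\frac{P_0(w)-P_0(N^{-2})}{w-N^{-2}}
\]
therefore satisfies $|P_2|\le6BN^2$ on the interval $[2N^{-2},1/4]$, whose length is at least $1/8$. The increasing affine map of this interval onto $[-1,1]$ sends the disc $|w|\le4N^{-2}$ into the disc $|\psi+1|\le96N^{-2}$. By (\ref{bern}), the bounds on $P_1$ and $P_2$ extend to $|w|\le4N^{-2}$ at the cost of a factor $(1+C/N)^{3N}\le C$. The claim follows from
\[
P(\zeta)=P_0(N^{-2})+(\zeta^2-N^{-2})P_2(\zeta^2)+\zeta P_1(\zeta^2).\qedhere
\]
\end{proof}

\section{Convergence rates of the variable mass method}

Fix an admissible triple $(m,K,n)$ and a number $\omega\ge1$. Put
\[
T=32N,\qquad S=\lceil(\omega+2)\log_2N\rceil,\qquad\nu=\lceil2n\rceil .
\]
Let $\bar\mu$ be the smallest number of the form $2^jm$, $j\in\mathbb N$, with $\bar\mu\ge16K^2$. Then $\bar\mu\le32K^2$. The method $\mathrm{VM}(m,K,n)$ starts from $\lambda=0$ and performs one stage for each mass $\mu$ in the list
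\begin{equation}\label{list}
\underbrace{\bar\mu,\dots,\bar\mu}_{S\text{ times}},\ \bar\mu/2,\ \bar\mu/4,\ \dots,\ 2m,\ m .
\end{equation}
A stage starts from $x_0=v_0=0$. With $\theta_k=2/(k+2)$, it computes for $k=0,\dots,T-1$
\begin{equation}\label{stage}
\left\{\begin{aligned}
u_k&=(1-\theta_k)x_k+\theta_kv_k,\\
v_{k+1}&=v_k-\frac{k+1}{4\mu}\Big(\nabla f(u_k)+A^*\big(\lambda+\mu(Au_k-b)\big)\Big),\\
x_{k+1}&=(1-\theta_k)x_k+\theta_kv_{k+1},
\end{aligned}\right.
\end{equation}
and then replaces $\lambda$ by $\lambda^+=\lambda+\mu(Ax_T-b)$. Let $\bar x$ be the point $x_T$ of the last stage. The output is obtained by the restoration step
\begin{equation}\label{restore}
\hat x=\bar x-A^*\psi(AA^*)(A\bar x-b),\qquad\psi(w)=\frac{1-\pi(w)^S}{w},\qquad\pi(1-\cos\varphi)=\frac{\sin\nu\varphi}{\nu\sin\varphi}.
\end{equation}
Here $\pi$ is a polynomial of degree $\nu-1$ with $\pi(0)=1$, so $\psi$ is a polynomial too.

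\begin{remark}
The iteration (\ref{stage}) is Nesterov's method \cite{Nesterov}. It discretizes
\[
2\mu\Big(\ddot x+\frac3t\dot x\Big)+\nabla_x\mathcal L(x,\lambda)+\mu A^*(Ax-b)=0 .
\]
As in (\ref{sun}), the primal equation is of second order, the dual update is of first order, and the mass is nonincreasing. Unlike in (\ref{sun}), the mass is piecewise constant and the primal variable is restarted. Each stage is an inexact step of the method of multipliers \cite{Rock,LM}, and the penalty decreases together with the mass. Polynomials of the type $\pi$ come from the semi-iterative methods of Brakhage \cite{Brakhage}.
\end{remark}

The following proposition describes the effect of one stage.

\begin{proposition}\label{onestage}
Consider a problem in $\cP(\kappa,R,\Lambda)$ and a stage with mass $\mu\ge1$. Let $\delta=\lambda-\lambda^*$ and $\delta^+=\lambda^+-\lambda^*$. Then
\begin{equation}\label{S1}
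2\mu D(x_T)+\|\delta^+\|^2\le\|\delta\|^2+8\mu^2R^2/T^2 .
\end{equation}
If moreover $\mu\ge16\kappa^2$ and $T\ge16\kappa$, then
\begin{equation}\label{S2}
\|\delta^+\|^2\le\tfrac18\|\delta\|^2+16\mu^2R^2/T^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $\Phi(x)=\mathcal L(x,\lambda)+\frac\mu2\|Ax-b\|^2$. Its gradient is $2\mu$-Lipschitz. For any $w\in\mathcal X$, smoothness and convexity give
\[
\Phi(x_{k+1})\le(1-\theta_k)\Phi(x_k)+\theta_k\Phi(w)+\theta_k\langle\nabla\Phi(u_k),v_{k+1}-w\rangle+\mu\theta_k^2\|v_{k+1}-v_k\|^2 .
\]
By (\ref{stage}), the inner product equals
\[
\frac{2\mu}{k+1}\big(\|v_k-w\|^2-\|v_{k+1}-w\|^2-\|v_{k+1}-v_k\|^2\big).
\]
Since $\theta_k\le2/(k+1)$, the terms in $\|v_{k+1}-v_k\|^2$ can be dropped. Multiplying by $(k+1)(k+2)/2$ and summing over $k$, we obtain
\begin{equation}\label{nest}
\Phi(x_T)-\Phi(w)\le4\mu\|w\|^2/T^2 .
\end{equation}
For every $x$,
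\[
2\mu\big(\Phi(x)-f(x^*)\big)=2\mu D(x)+\|\delta+\mu(Ax-b)\|^2-\|\delta\|^2 .
\]
Thus (\ref{nest}) with $w=x^*$ is (\ref{S1}).

If $\kappa<\infty$, the range of $A$ is closed and contains $\delta$. Choose $e$ with $Ae=\delta$ and $\|e\|\le\kappa\|\delta\|$, and take $w=x^*-e/\mu$. Then $\delta+\mu(Aw-b)=0$, and $2\mu D(w)\le\kappa^2\|\delta\|^2/\mu$ by (\ref{gap}). Hence (\ref{nest}) yields
\[
\|\delta^+\|^2\le\Big(\frac{\kappa^2}{\mu}+\frac{16\kappa^2}{T^2}\Big)\|\delta\|^2+\frac{16\mu^2R^2}{T^2},
\]
which implies (\ref{S2}).
\end{proof}

\begin{theorem}\label{upper}
Let $(m,K,n)$ be admissible and $\omega\ge1$. Then $\mathrm{VM}(m,K,n)$ is an open-loop method with budget at most $C_\omega N\log N$. For all $\kappa\in[1,\infty]$ and $R,\Lambda\ge0$,
\[
\cG_{\mathrm{VM}}\le C_\omega\big(\cG^*\log N+N^{-\omega}(R+\Lambda)\big),\qquad
\cF_{\mathrm{VM}}\le C_\omega\big(\cF^*\log N+N^{-\omega}(R+\Lambda)\big).
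\]
\end{theorem}
\begin{proof}
There are at most $S+\log_2(128N^2)$ stages, and the restoration uses at most $S\nu$ products with $A^*$. This gives the budget. Put $\beta=R^2/T^2$. We estimate the dual error before and after the last stage.

\textbf{Case I}: $\kappa\le K$. Then $T\ge16\kappa$. Let $\mu_*$ be the smallest mass in (\ref{list}) with $\mu_*\ge\max\{16\kappa^2,2m\}$. It satisfies $\mu_*\le32[\kappa]_K^2$. By (\ref{S2}), after the first $S$ stages we have
\begin{equation}\label{ind}
\|\delta\|^2\le8^{-S}\Lambda^2+32\mu^2\beta
\end{equation}
with $\mu=\bar\mu$. Since $\frac18\cdot32\cdot4+16=32$, inequality (\ref{ind}) persists after each further stage with mass $\mu\ge\mu_*$. By (\ref{S1}), the remaining stages add at most $3\mu_*^2\beta$ in total.

\textbf{Case II}: $\kappa>K$. By (\ref{S1}), we have $\|\delta\|^2\le\Lambda^2+8(S+1)\bar\mu^2\beta$ throughout.

In both cases the dual error before and after the last stage is at most $Cm\bar\rho$, where
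\[
\bar\rho=\sqrt S\,\rho+2^{-S}\Lambda/m .
\]
The last stage has mass $m$, and $\rho\ge R/N$. Therefore the dual update and (\ref{S1}) give
\begin{equation}\label{before}
\|A\bar x-b\|\le C\bar\rho,\qquad D(\bar x)\le Cm\bar\rho^2 .
\end{equation}

We turn to the restoration. For $w=1-\cos\varphi\in(0,1]$ we have $\sin\varphi\ge\sqrt w$ and $\pi(w)=\frac1\nu\sum_{j=0}^{\nu-1}\cos((\nu-1-2j)\varphi)$. Since $1-\cos j\varphi\le j^2w$, it follows that
\[
|\pi(w)|\le\min\Big\{1,\frac1{\nu\sqrt w}\Big\},\qquad|1-\pi(w)^S|\le\min\{2,S\nu^2w\}\le\nu\sqrt{2Sw}.
\]
The residual $A\bar x-b$ lies in $\operatorname{ran}A$, and the spectrum of $AA^*$ on $\overline{\operatorname{ran}}\,A$ is contained in $[\kappa^{-2},1]$. Moreover, $A\hat x-b=\pi(AA^*)^S(A\bar x-b)$. The spectral theorem and (\ref{before}) give
\[
\|\hat x-\bar x\|\le C\sqrt S\min\{\kappa,n\}\,\bar\rho,\qquad\|A\hat x-b\|\le C(\one_{\kappa>n}+2^{-S})\bar\rho .
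\]
By (\ref{gap}), we then have $\sqrt{D(\hat x)}\le C\sqrt S\,[\kappa]_n\bar\rho$. Finally, $[\kappa]_n\le2N$ and $\rho\le4NR+\Lambda$. So the two errors are at most $CS\cG^*$ and $CS\cF^*$, respectively, plus $CSN2^{-S}(R+\Lambda)$. The choice of $S$ completes the proof.
\end{proof}

\section{Lower bounds for open-loop methods}

In this section, $\cM$ is an open-loop method with budget $N$, and $q$ is its polynomial from Lemma \ref{rep}. We assume that
\begin{equation}\label{progress}
g:=\cG_{\cM}(1,1,0)\le\tfrac14 .
\end{equation}
The starting point already has gap at most $1/2$ on $\cP(1,1,0)$, and (\ref{progress}) asks for gap at most $1/16$ on this class. We abbreviate
\[
G_R(\kappa)=\cG_{\cM}(\kappa,1,0),\quad G_\Lambda(\kappa)=\cG_{\cM}(\kappa,0,1),\quad
F_R(\kappa)=\cF_{\cM}(\kappa,1,0),\quad F_\Lambda(\kappa)=\cF_{\cM}(\kappa,0,1).
\]

We first attach a mass to $\cM$. Apply the method to $f(x)=\frac{t^2}2(x-1)^2$ on $\mathbb R$, with $A=0$ and $b=0$. This shows that
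\begin{equation}\label{scalar}
|t(1-t^2q(t^2,0))|\le\sqrt2\,g\qquad\text{for }|t|\le1 .
\end{equation}
The polynomial on the left has degree at most $2N+3$ and derivative $1$ at $0$. Hence $g\ge1/(4N)$ by (\ref{bern}). Define
\begin{equation}\label{mass}
h=16g^2\le1,\qquad m=N^2h\in[1,N^2],\qquad\tau=q(h,0).
\end{equation}
Taking $t=\sqrt h$ in (\ref{scalar}), we obtain
\begin{equation}\label{tau}
\tfrac12\le h\tau\le\tfrac32 .
\end{equation}
Let $k_i=2^i\sqrt m$, and let $J\ge0$ be the largest index with $k_J\le N$.

The next proposition is the key estimate. It compresses the method into an array of numbers whose row and column data each depend on one singular value only.

\begin{proposition}\label{array}
There are real numbers $p_i$, $y_j$, $z_{ij}$, for $0\le i,j\le J+1$, with $z_{00}=1$ and $z_{J+1,j}=z_{i,J+1}=0$, such that for all $\kappa\ge\max\{k_i,k_j\}$,
\begin{equation}\label{four}
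\begin{aligned}
mN\,G_R(\kappa)&\ge c\,|z_{ij}|\,k_ik_j^2,&\qquad m\,G_\Lambda(\kappa)&\ge c\,|p_i-z_{ij}|\,k_i,\\
mN\,F_R(\kappa)&\ge c\,|y_j-z_{ij}|\,k_j^2,&m\,F_\Lambda(\kappa)&\ge c\,|1-p_i-y_j+z_{ij}| .
\end{aligned}
\end{equation}
Moreover, $mN\,G_R(\kappa)\ge k_0^3/4$ for all $\kappa\ge1$.
\end{proposition}
\begin{proof}
The last assertion follows from (\ref{mass}). We prove the rest in four steps.

\emph{Step 1: test problems.} Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, and let $H=\operatorname{diag}(h,1,1)$. Take $b=0$, and let $A$ have the rows
\[
a_1=s_1e_1+t_1e_0,\qquad a_2=s_2e_2+t_2e_0 .
\]
Suppose for now that the parameters are real and
\begin{equation}\label{range}
\max\{1/\kappa,1/N\}\le|s_1|,|s_2|\le\tfrac12,\qquad|t_1|,|t_2|\le\tfrac12 .
\end{equation}
Since $AA^*=\operatorname{diag}(s_1^2,s_2^2)+(t_1,t_2)^\top(t_1,t_2)$, all singular values of $A$ lie in $[1/\kappa,1]$. The entries of $Q=q(H,A^*A)$ are polynomials of degree at most $2N$ in each of $s_1,s_2,t_1,t_2$. The kernel of $A$ is spanned by
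\[
\xi=e_0-\frac{t_1}{s_1}e_1-\frac{t_2}{s_2}e_2,\qquad\|\xi\|\le(1+N|t_1|)(1+N|t_2|).
\]

We use $f(x)=\frac12\langle Hx,x\rangle-\langle d,x\rangle$ with two choices of $d$. For $d=H\xi$, the saddle point is $x^*=\xi$, $\lambda^*=0$. For $d=a_2$, it is $x^*=0$, $\lambda^*=(0,1)$. The corresponding errors $\hat x-x^*$ are
\[
E^R=QH\xi-\xi,\qquad E^\Lambda=Qa_2 .
\]
In both problems $D(x)=\frac12\langle H(x-x^*),x-x^*\rangle$. Writing subscripts for coordinates, we get
\begin{equation}\label{real}
\begin{aligned}
\sqrt h\,|E^R_0|,\ |E^R_1|&\le\sqrt2\,G_R(\kappa)\|\xi\|,&\qquad|\langle a_1,E^R\rangle|&\le F_R(\kappa)\|\xi\|,\\
\sqrt h\,|E^\Lambda_0|,\ |E^\Lambda_1|&\le\sqrt2\,G_\Lambda(\kappa),&|\langle a_1,E^\Lambda\rangle|&\le F_\Lambda(\kappa).
\end{aligned}
\end{equation}
Let $\tilde E$ be the vector $E^R$ formed with $\operatorname{diag}(0,1,1)$ in place of $H$. The bounds on $|E^R_1|$ and $|\langle a_1,E^R\rangle|$ hold for $\tilde E$ as well.

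For a polynomial map $E(t_1,t_2)$ with values in $\mathbb R^3$, define three polynomials of one variable:
\[
\sV[E](t)=E_0(0,t),\qquad\sU[E](t)=-s_1\,\partial_{t_1}E_1(0,t),\qquad\sW[E](t)=\partial_{t_1}\langle a_1,E\rangle(0,t).
\]
They satisfy $\sW=\sV-\sU$. Apply Lemma \ref{growth} to (\ref{real}), first in $t_1$ and then in $t_2$, and use Cauchy's estimate for the derivative in $t_1$. Since $1/\sqrt h=N/k_0$, we obtain for complex $|t|\le2/N$
\begin{equation}\label{disc}
|\sV[E^R]|\le\frac{CN}{k_0}G_R(\kappa),\qquad|\sU[E^R]|\le CN|s_1|G_R(\kappa),\qquad|\sW[E^R]|\le CNF_R(\kappa).
\end{equation}
The last two bounds also hold for $\tilde E$. All three hold for $E^\Lambda$, with $G_\Lambda$ and $F_\Lambda$ on the right.

The vector $E^\Lambda$ is polynomial in $s_1$ and $s_2$. If $\kappa\ge N$, we may therefore apply Lemma \ref{growth} in these variables first. So in this case the bounds (\ref{disc}) for $E^\Lambda$ remain valid when $s_1$, $s_2$ or both are zero.

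\emph{Step 2: an identity.} Let $\ell$ be one of $\sV,\sU,\sW$. Changing the sign of $t_2$ conjugates $A^*A$ by $\operatorname{diag}(1,1,-1)$. Consequently, $\ell[E^R]$ is even and $\ell[E^\Lambda]$ is odd. With $\zeta=\mathrm is_2\sqrt h$, define
\[
\ell^0=\ell[Qe_0](0),\qquad\ell^\Lambda=\frac{\ell[E^\Lambda](t)}{t}\bigg|_{t=\zeta},\qquad\ell^R=\ell^0-\ell^\Lambda .
\]
These are real polynomials in $(s_1,s_2)$, of degree at most $3N$ in $s_1$. They have the following properties.
\begin{enumerate}
\item[(a)] At $t_1=0$, the vector $e_1$ is an eigenvector of both $H$ and $A^*A$. At $t_2=0$, the same is true of $e_2$. Hence $\sV^0=\tau$, the number $\sV^R$ does not depend on $s_1$, and $\sU^0$ does not depend on $s_2$.
\item[(b)] If $s_1=0$, then $\sU^0=\sU^R=0$. If $s_2=0$, then $E^\Lambda=t_2Qe_0$ and $\zeta=0$, so $\ell^R=0$.
\end{enumerate}

For $s_1s_2\ne0$, a direct computation gives
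\[
H\xi=\Big(h+\frac{t_1^2}{s_1^2}+\frac{t_2^2}{s_2^2}\Big)e_0-\frac{t_1}{s_1^2}a_1-\frac{t_2}{s_2^2}a_2 .
\]
Apply $Q$ and then $\ell$. This yields
\begin{equation}\label{identity}
\Big(h+\frac{t^2}{s_2^2}\Big)\ell[Qe_0](t)=\ell[E^R](t)+\frac t{s_2^2}\,\ell[E^\Lambda](t)+\gamma_\ell,
\qquad\gamma_\ell=\ell[\xi]+\frac{\ell[t_1Qa_1]}{s_1^2}.
\end{equation}
At $t_1=0$ we have $Qa_1=s_1q(1,s_1^2)e_1$. Thus $\gamma_\ell$ depends neither on $t$ nor on $h$. The left side of (\ref{identity}) vanishes at $t=\zeta$. It also vanishes at $t=0$ when $h$ is replaced by $0$. Subtracting each of these two equations from (\ref{identity}) at $t=0$, we find
\begin{equation}\label{two}
h\,\ell^R=\ell[E^R](0)-\ell[E^R](\zeta),\qquad h\,\ell^0=\ell[E^R](0)-\ell[\tilde E](0).
\end{equation}

\emph{Step 3: estimates.} Suppose that $|s_2|\le1/k_0$, so that $|\zeta|=|s_2|k_0/N\le1/N$. Write $\|\cdot\|_\infty$ for the maximum modulus on $|t|\le2/N$. The Schwarz lemma, for odd and for even functions, together with (\ref{tau}) and (\ref{two}), gives
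\begin{equation}\label{schwarz}
\frac{|\ell^\Lambda|}{\tau}\le\frac{Cm}{N}\|\ell[E^\Lambda]\|_\infty,\qquad
\frac{|\ell^R|}{\tau}\le Cms_2^2\|\ell[E^R]\|_\infty .
\end{equation}
The second bound is used only when $s_1s_2\ne0$. For any nonzero $s_1$ and $s_2$, (\ref{two}) also gives
\begin{equation}\label{zero}
\frac{|\ell^0|}{\tau}\le2\|\ell[E^R]\|_\infty+2\|\ell[\tilde E]\|_\infty .
\end{equation}

\emph{Step 4: the array.} Put $\sigma_i=1/k_i$ for $1\le i\le J$, and $\sigma_{J+1}=0$. For $1\le i,j\le J+1$, evaluate at $(s_1,s_2)=(\sigma_i,\sigma_j)$ and set
\[
p_i=\sU^0/\tau,\qquad y_j=\sV^R/\tau,\qquad z_{ij}=\sU^R/\tau .
\]
By (a), $p_i$ depends only on $i$ and $y_j$ only on $j$. Complete the array by $p_0=y_0=z_{00}=1$, $z_{0j}=y_j$ and $z_{i0}=p_i$. By (b), the last row and the last column of $z$ vanish. For $i,j\ge1$ we have
\[
p_i-z_{ij}=\sU^\Lambda/\tau,\qquad y_j-z_{ij}=\sW^R/\tau,\qquad1-p_i-y_j+z_{ij}=\sW^\Lambda/\tau .
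\]
We now check (\ref{four}).

\begin{itemize}
\item Let $i,j\ge1$. The inequalities for $G_\Lambda$ and $F_\Lambda$ follow from (\ref{schwarz}) and the version of (\ref{disc}) for $E^\Lambda$. This includes the index $J+1$, since $k_{J+1}>N$.

The inequalities for $G_R$ and $F_R$ follow from (\ref{schwarz}) and (\ref{disc}) when $i,j\le J$. They are trivial when $j=J+1$. For $i=J+1$ and $j\le J$, only the one for $F_R$ needs a proof. In this case the bound $|\sW^R|/\tau\le CmNF_R(\kappa)/k_j^2$ holds for all $1/N\le|s_1|\le1/2$. Lemma \ref{growth} extends it to $s_1=0$.

\item Let $i=0$ and $j\ge1$. The four quantities in (\ref{four}) are $\sV^R/\tau$, $\sV^\Lambda/\tau$, $0$ and $0$. Use (\ref{schwarz}) and the bounds (\ref{disc}) for $\sV$, with $s_1=1/2$.

\item Let $j=0$ and $i\ge1$. The four quantities are $\sU^0/\tau$, $0$, $\sW^0/\tau$ and $0$. Use (\ref{zero}) and (\ref{disc}) with $s_2=1/2$, and recall that $k_0^2=m$. For $i=J+1$ we have $\sU^0=0$, and Lemma \ref{growth} extends the bound on $\sW^0$ to $s_1=0$.

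\item For $i=j=0$, the four quantities are $1,0,0,0$, and the claim follows from (\ref{mass}).\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The number $p_i$ measures how much the method restores feasibility at the singular value $1/k_i$. The number $y_j$ measures how much it removes the influence of the multiplier at the singular value $1/k_j$. The number $z_{ij}$ measures how much it does both. For a general method these numbers need not be monotone or lie in $[0,1]$. The next proof shows that such irregular behavior gains at most a logarithmic factor.
\end{remark}

\begin{theorem}\label{lower}
Let $\cM$ be an open-loop method with budget $N\ge4$ that satisfies (\ref{progress}), and let $m=16N^2\cG_{\cM}(1,1,0)^2$. There are $K$ and $n$ such that $(m,K,n)$ is admissible and, for all $\kappa\in[1,\infty]$ and $R,\Lambda\ge0$,
\[
\cG_{\cM}\ge\frac c{\log N}\,\cG^*,\qquad\cF_{\cM}\ge\frac c{\log N}\,\cF^* .
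\]
\end{theorem}
\begin{proof}
Let $\varepsilon=1/(2J+2)$, so that $\varepsilon\ge c/\log N$. By monotonicity and homogeneity in $(R,\Lambda)$, it suffices to find $K$ and $n$ such that, for all $\kappa$,
\begin{equation}\label{target}
\begin{aligned}
mN\,G_R(\kappa)&\ge c\varepsilon\,[\kappa]_n[\kappa]_K^2,&\qquad m\,G_\Lambda(\kappa)&\ge c\varepsilon\,[\kappa]_n\one_{\kappa>K},\\
mN\,F_R(\kappa)&\ge c\varepsilon\,\one_{\kappa>n}[\kappa]_K^2,&m\,F_\Lambda(\kappa)&\ge c\varepsilon\,\one_{\kappa>n}\one_{\kappa>K}.
\end{aligned}
\end{equation}

The diagonal of $z$ goes from $1$ to $0$ in $J+1$ steps. So there is a first index $i\ge1$ with $|z_{ii}-z_{i-1,i-1}|\ge\varepsilon$. For $l<i$ we have $|z_{ll}|\ge1-l\varepsilon\ge1/2$. Proposition \ref{array} then gives
\begin{equation}\label{diag}
mN\,G_R(\kappa)\ge c\max\{\kappa,k_0\}^3\qquad\text{for }\kappa<k_i .
\end{equation}
We will choose $K,n\in\{k_i,\dots,k_{J+1}\}$. Such a triple is admissible, and (\ref{diag}) proves (\ref{target}) for $\kappa<k_i$. It remains to treat $\kappa\ge k_i$. By the triangle inequality, one of the following two cases occurs.

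\textbf{Case I}: $|z_{ii}-z_{i,i-1}|\ge\varepsilon/2$. For $i\le l\le J+1$, put $Z_l=z_{li}-z_{l,i-1}$ and $Y=y_i-y_{i-1}$. Compare (\ref{four}) at the entries $(l,i)$ and $(l,i-1)$. The number $p_l$ cancels in the differences, so for $\kappa\ge k_l$,
\begin{align}
mN\,G_R(\kappa)&\ge c|Z_l|k_lk_i^2,&m\,G_\Lambda(\kappa)&\ge c|Z_l|k_l,\label{Ia}\\
mN\,F_R(\kappa)&\ge c|Y-Z_l|k_i^2,&m\,F_\Lambda(\kappa)&\ge c|Y-Z_l|.\label{Ib}
\end{align}
Since $|Z_i|\ge\varepsilon/2$ and $Z_{J+1}=0$, there is a first index $l_*\ge i$ with $|Y-Z_{l_*}|\ge\varepsilon/8$. By its minimality,
\[
|Z_l|\ge\varepsilon/4\qquad\text{for }i\le l\le\max\{i,l_*-1\}.
\]
Set $K=k_i$ and $n=k_{l_*}$. Given $\kappa\ge k_i$, take the largest $l$ in this range with $k_l\le\kappa$. Then $k_l\ge[\kappa]_n/2$ and $[\kappa]_K=k_i$. Hence (\ref{Ia}) gives the first line of (\ref{target}). For $\kappa>n$, the second line follows from (\ref{Ib}) with $l=l_*$.

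\textbf{Case II}: $|z_{i,i-1}-z_{i-1,i-1}|\ge\varepsilon/2$. For $i-1\le l\le J+1$, put $Z_l=z_{il}-z_{i-1,l}$ and $P=p_i-p_{i-1}$. Compare (\ref{four}) at the entries $(i,l)$ and $(i-1,l)$. Now $y_l$ cancels, so for $\kappa\ge\max\{k_i,k_l\}$,
\begin{align}
mN\,G_R(\kappa)&\ge c|Z_l|k_ik_l^2,&mN\,F_R(\kappa)&\ge c|Z_l|k_l^2,\label{IIa}\\
m\,G_\Lambda(\kappa)&\ge c|P-Z_l|k_i,&m\,F_\Lambda(\kappa)&\ge c|P-Z_l|.\label{IIb}
\end{align}
As before, there is a first index $l_*\ge i-1$ with $|P-Z_{l_*}|\ge\varepsilon/8$, and
\[
|Z_l|\ge\varepsilon/4\qquad\text{for }i-1\le l\le\max\{i,l_*\}-1 .
\]
Set $n=k_i$ and $K=\max\{k_i,k_{l_*}\}$. Given $\kappa\ge k_i$, take the largest $l$ in this range with $k_l\le\kappa$. Then $k_l\ge[\kappa]_K/2$ and $[\kappa]_n=k_i$. Hence (\ref{IIa}) gives the inequalities for $G_R$ and $F_R$ in (\ref{target}). For $\kappa>K$, those for $G_\Lambda$ and $F_\Lambda$ follow from (\ref{IIb}) with $l=l_*$.
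\end{proof}

\section{The classification and its consequences}

Theorems \ref{upper} and \ref{lower} together give the classification.

\begin{theorem}\label{main}
Let $\cM$ be an open-loop method with budget $N\ge4$ and $\cG_{\cM}(1,1,0)\le1/4$, and let $\omega\ge1$. There is a variable mass method, with budget at most $C_\omega N\log N$, such that
\[
\cG_{\mathrm{VM}}\le C_\omega\big(\cG_{\cM}\log^2N+N^{-\omega}(R+\Lambda)\big),\qquad
\cF_{\mathrm{VM}}\le C_\omega\big(\cF_{\cM}\log^2N+N^{-\omega}(R+\Lambda)\big)
\]
hold simultaneously for all $\kappa\in[1,\infty]$ and $R,\Lambda\ge0$.
\end{theorem}

No profile improves substantially on another, so all three parameters are needed.

\begin{proposition}\label{redundant}
Let $(m,K,n)$ and $(m',K',n')$ be admissible, and let $B\ge1$. Suppose that both functions in the profile of the second triple are everywhere at most $B$ times those of the first. Then
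\[
m/B\le m'\le B^2m,\qquad K\le K'\le B^{3/2}K,\qquad n\le n'\le B^3n .
\]
\end{proposition}
\begin{proof}
The values $\cG^*(1,1,0)=\sqrt m/N$ and $\cF^*(\infty,0,1)=1/m$ give the bounds on $m'$. The values $\cF^*(\infty,1,0)=K^2/(mN)$ and $\cG^*(\infty,0,1)=n/m$ then give the upper bounds on $K'$ and $n'$. The lower bounds follow from $\cG^*(K,0,1)=0$ and $\cF^*(n,1,0)=0$.
\end{proof}

\begin{remark}
The classification makes precise, for explicit methods, the role of the mass observed in \cite{Sun}. A smaller terminal mass does improve the gap on well-conditioned problems, where it is of order $mR^2/N^2$. The price is a worst-case feasibility violation of order at least $\Lambda/m$ on $\cP(\infty,R,\Lambda)$. Up to logarithmic factors, no prescribed damping, extrapolation or Tikhonov term avoids this price.
\end{remark}

The next corollary shows that the costs of restoring feasibility and of removing the influence of the multiplier multiply, even when the two goals concern different condition numbers.

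\begin{corollary}
Let $\cM$ and $m$ be as in Theorem \ref{lower}, and let $c$ be the constant of that theorem. Suppose that
\[
\cF_{\cM}(\kappa_1,1,0)<\frac c{N\log N}\qquad\text{and}\qquad\cG_{\cM}(\kappa_2,0,1)<\frac c{\sqrt m\log N}.
\]
Then $\cG_{\cM}(\max\{\kappa_1,\kappa_2\},1,0)\ge c\,\kappa_1\kappa_2^2/(mN\log N)$.
\end{corollary}
\begin{proof}
Since $[\kappa]_K,[\kappa]_n\ge\sqrt m$, the two hypotheses force $n\ge\kappa_1$ and $K\ge\kappa_2$. Now apply Theorem \ref{lower}.
\end{proof}

We finish with the customary error measure. Let
\[
e_{\cM}(\kappa)=\sup_{\cP(\kappa,1,1)}\max\{|f(\hat x)-f(x^*)|,\ \|A\hat x-b\|\},\qquad e_*(\kappa)=\min\Big\{\frac{\kappa^2}{N^2},\frac1N\Big\}.
\]
By (\ref{objective}), we have $\max\{\cG_{\cM}^2/2,\cF_{\cM}\}\le e_{\cM}\le\cG_{\cM}^2+\cF_{\cM}$, where $R=\Lambda=1$.

\begin{example}[Known condition number]
Take $m=\min\{\kappa^2,N\}$ and $K=n=2\sqrt m$. Then $(\cG^*)^2+\cF^*\le Ce_*(\kappa)$ on $\cP(\kappa,1,1)$. Conversely, every profile has $\rho\ge1/N$ on this class. So either $\cF^*\ge1/N$ or $\cG^*\ge\kappa/N$. Thus $e_*(\kappa)$ is the best error of a method tuned to $\kappa$, up to logarithmic factors. This recovers the rates $1/N$ and $1/N^2$ of \cite{Xu,OX,CSR}, and it needs only a mass that is constant up to a bounded factor.
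\end{example}

\begin{corollary}[Unknown condition number]\label{price}
Every open-loop method with budget $N\ge4$ satisfies
\[
\sup_{1\le\kappa\le\infty}\frac{e_{\cM}(\kappa)}{e_*(\kappa)}\ge c\sqrt{\frac N{\log N}} .
\]
The method $\mathrm{VM}(N^{1/2},2N^{1/2},2N^{1/4})$ with $\omega=2$ has budget at most $CN\log N$, and for it this supremum is at most $C\sqrt N\log^2N$.
\end{corollary}
\begin{proof}
If (\ref{progress}) fails, then $e_{\cM}(1)\ge1/32$ and the lower bound is clear. Otherwise, $e_{\cM}(1)\ge cm/N^2$ by (\ref{mass}), and $e_{\cM}(\infty)\ge c/(m\log N)$ by Theorem \ref{lower}. The product of the ratios at $\kappa=1$ and $\kappa=\infty$ is therefore at least $cN/\log N$.

For the upper bound, let $m=\sqrt N$. If $\kappa\le n$, then $\rho\le4/N$ and $\cF^*=0$, so $(\cG^*)^2\le64m/N^2\le64\sqrt N\,e_*(\kappa)$. If $\kappa>n$, then
\[
\cF^*=\rho\le\frac{5\min\{\kappa^2,N\}}{mN}=5\sqrt N\,e_*(\kappa),\qquad(\cG^*)^2=4m\rho^2\le20\rho .
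\]
Theorem \ref{upper} completes the proof.
\end{proof}

\begin{example}[Constant mass]
Consider the profiles with $K=2\sqrt m$, for which the masses in (\ref{list}) differ by a bounded factor. Take $R=\Lambda=1$. The ratio $((\cG^*)^2+\cF^*)/e_*$ equals $m$ at $\kappa=1$. At $\kappa=2K$ we have $(\cG^*)^2\ge1/m$, so the ratio is at least $N^2/(16m^2)$. Its supremum over $\kappa$ is therefore at least $cN^{2/3}$. This order is reached at $m=N^{2/3}$ and $n=K$. Letting the mass decrease from order $N$ to $\sqrt N$, as in Corollary \ref{price}, lowers the loss to $\sqrt N$.
\end{example}

\section{Conclusion}

We have classified the worst-case guarantees of explicit open-loop methods for problem (\ref{problem}) over the classes $\cP(\kappa,R,\Lambda)$, under the progress condition (\ref{progress}). Up to logarithmic factors and an additive inverse polynomial, the optimal guarantees are those of a primal-dual method with decreasing mass and a final restoration step. Its initial mass sets the condition numbers for which the multiplier is learned. Its terminal mass sets the rate on well-conditioned problems. Its restoration depth sets the condition numbers for which feasibility is recovered.

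Several questions remain. We do not know which of the logarithmic factors are necessary. The classification concerns errors at a given budget, and it does not address convergence of iterates or selection of the minimal norm solution. It would also be interesting to determine how much feedback on the mass is needed to escape the lower bound of Theorem \ref{lower}.

\end{document}
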